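# How short can a discovery list be? Sharp limits of empirical distribution approaches for FDP control

Claude

*Autonomous unpublished manuscript*

## Abstract

In large-scale multiple testing, the null distribution must often be learned from the data under test. Zheng, Li, Jiang and Yu (2026) learn it nonparametrically from $K\ge3$ data splits. They control the false discovery proportion (FDP) asymptotically, under conditions that force a positive fraction of the $p$ hypotheses to be rejected. We determine how far this requirement can be relaxed. Our model has two groups, with $p_1\le p/2$ stochastically smaller alternatives, and splits that are identically distributed up to increasing transformations.

For independent hypotheses and $p_1\to\infty$, a uniformly valid procedure can match the empirical-null oracle, run at any smaller level, on lists of length at least $n$ if and only if $n/n^*\to\infty$. When the splits are combined by the minimum, $n^*=p_1^{2/3}$, and no number of splits lowers this threshold. The same threshold governs the best monotone rule if $p_1\ge(\log p)^{3K/2}$. For the median of an odd number of splits, $n^*=p^{1/3}$ when $K=3$ and signals are dense, and $n^*=1$ when $K\ge5$ or signals are sparse. We also obtain the sharp thresholds when dependence inflates the variances of counts by at most a known factor. The upper bounds come from a rank procedure with finite-sample FDP control.

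## 1 Introduction

A large-scale testing procedure returns a list of discoveries. Its FDP is the fraction of true null hypotheses in the list, taken to be zero for an empty list. The mean of the FDP is the false discovery rate (FDR) of Benjamini and Hochberg (1995).

Controlling either quantity requires a null distribution, and Efron (2004) argued that it should be estimated from the data. Jin and Cai (2007) and Kotekal and Gao (2024) studied this estimation problem for Gaussian nulls. Roquain and Verzelen (2022) found the sparsity below which a procedure with an unknown Gaussian null can mimic an oracle.

Repeated measurements make a parametric null unnecessary. A mixture of two product distributions is identifiable from three coordinates under mild conditions, but generally not from two (Hall and Zhou, 2003; Allman et al., 2009). Building on Yu et al. (2026), Zheng et al. (2026) use this fact to estimate the empirical null distribution from $K\ge3$ data splits. They then threshold the median of the $K$ estimated $p$-values.

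Their Theorem 1 shows that an oracle knowing the empirical null controls the FDP exactly, however few discoveries it makes. Their guarantee for the feasible procedure is narrower. It is asymptotic, it assumes identifiability, and its Conditions 3 and 5 force the number of discoveries to be of order $p$.

We ask how short the oracle's list can be before no valid procedure can keep up with it. The answer depends on how the splits are combined. For independent hypotheses in the model of Section 2, the critical lengths are as follows.

| Combination of the $K\ge3$ empirical $p$-values | $p_1=o(p)$ | $p_1\asymp p$ |
|---|---|---|
| Best monotone rule, for $p_1\ge(\log p)^{3K/2}$ | $p_1^{2/3}$ | $p^{2/3}$ |
| Minimum | $p_1^{2/3}$ | $p^{2/3}$ |
| Second smallest (the median for $K=3$) | $1$ | $p^{1/3}$ |
| $m$th smallest, $m\ge3$ (the median for odd $K\ge5$) | $1$ | $1$ |

Each entry is both necessary and sufficient. Three splits therefore identify the model but leave a polynomial barrier for the median, and five splits remove that barrier.

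The reason is that three moments are needed. Hypotheses that are extreme in two splits show that signal is present. Only the frequency of those extreme in three splits shows whether it comes from many weak alternatives or from fewer strong ones.

Several ingredients have precedents. Comparison with an oracle at a slightly smaller level, and the use of two mixtures to prove impossibility, follow Roquain and Verzelen (2022). Moment matching is a standard source of lower bounds for mixtures (Heinrich and Kahn, 2018). Abraham et al. (2023) found a related third-order threshold for parameter estimation in two-state hidden Markov models. Rank methods with unknown nulls were developed by Zhao and Nguyen (2020) for conservative asymptotic FDR control, and by Stoepker et al. (2023) for global detection. To our knowledge, none of the thresholds above was known for this problem.

Section 2 defines the model and states the main theorem. Section 3 gives the examples behind the lower bounds, and Section 4 gives the matching procedure. Section 5 discusses the limitations. All proofs are in the supplementary material that follows the references.

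## 2 FDP Control with an Oracle

### 2.1 Model for the split statistics

We observe $Z_i=(Z_{i,1},\ldots,Z_{i,K})$ for $i=1,\ldots,p$, where small values are evidence against the null. The null and alternative index sets are $\mathcal H_0$ and $\mathcal H_1$. For $g=0,1$, write $p_g=|\mathcal H_g|$ and $\lambda_g=p_g/p$. For a cumulative distribution function (c.d.f.) $F$, let $F^{\otimes K}$ be the corresponding product measure.

**Condition 1.** We have $p_1\le p/2$. There are continuous c.d.f.s $F_0\le F_1$ and random vectors $U_i\sim F_g^{\otimes K}$, $i\in\mathcal H_g$, with the following property. For each $k$, the variables $U_{1,k},\ldots,U_{p,k}$ have no ties and have the same ranks as $Z_{1,k},\ldots,Z_{p,k}$.

**Condition 2.** For a given $B\ge1$, the counts $N_g(A)=\sum_{i\in\mathcal H_g}I(U_i\in A)$ satisfy
$$\operatorname{var}\{N_g(A)\}\le B\,E\{N_g(A)\}$$
for $g=0,1$ and every Borel set $A\subset\mathbb R^K$.

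Let $\mathcal P(B)$ be the class of laws, together with their sets $\mathcal H_1$, that satisfy both conditions. It includes the cases $p_1=0$ and $F_0=F_1$.

**Example 1.** If the $U_i$ are independent, then $B=1$. This covers the compound symmetry model $Z_{i,k}=W_k+U_{i,k}$ for arbitrary factors $W_k$, since these do not change the ranks.

**Example 2.** If the $U_i$ form independent blocks of size at most $B$, then Condition 2 holds.

**Example 3.** Suppose the splits are independent Gaussian vectors with unit variances and a common correlation matrix $\Sigma$. Let the mean be zero on $\mathcal H_0$ and a common negative value on $\mathcal H_1$. Then Condition 2 holds with $B=\max_i\sum_j|\Sigma_{ij}|$, which is bounded for a fixed stationary ARMA model.

### 2.2 The critical list length

Let $\mathbb F_{0,k}$ be the empirical c.d.f. of $\{Z_{i,k}:i\in\mathcal H_0\}$. The empirical $p$-values of Zheng et al. (2026) are $S_{i,k}=\mathbb F_{0,k}(Z_{i,k})$. Write $S_{i,(m)}$ for the $m$th smallest of $S_{i,1},\ldots,S_{i,K}$.

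For $1\le m\le K$, a *list of order $m$* is a set $\{i:S_{i,(m)}\le x\}$ with $x\in[0,1]$. For odd $K$, the median corresponds to $m=(K+1)/2$.

A *list of order $0$* is any monotone set, that is, one that contains $l$ whenever it contains $i$ and $Z_l\le Z_i$ coordinatewise. This covers every monotone combination of the empirical $p$-values, including Fisher's.

Let $R_m(\beta)$ be the largest size of a list of order $m$ whose realized FDP is at most $\beta$. This is the number of discoveries made by the oracle.

Fix $\alpha\in(0,1/2)$. A sequence of possibly randomized procedures $\widehat{\mathcal R}$ is *valid* if, for every $\gamma>0$,
$$\sup_{P\in\mathcal P(B)}P\{\mathrm{FDP}(\widehat{\mathcal R})>\alpha+\gamma\}\to0 .$$
Given a sequence $p_1$, the oracle of order $m$ is *attainable at length $n=n_p$* if some valid sequence satisfies, for every $\beta\in(0,\alpha)$,
$$\sup_P P\{R_m(\beta)\ge n,\ |\widehat{\mathcal R}|<R_m(\beta)\}\to0 .$$
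The last supremum is over the laws in $\mathcal P(B)$ with exactly $p_1$ alternatives.

Write $\nu=p_1/B$. Our asymptotic statements use the following regime.

**Condition 3.** The integer $B=B_p$ divides $p$ and $p_1$. As $p\to\infty$, we have $\nu\to\infty$ and $\lambda_1\to\lambda_1^*\in[0,1/2]$.

**Theorem 1.** *Fix $K\ge3$ and $m\in\{0,\ldots,K\}$, and assume Condition 3. If $m=0$, assume also that $\nu\ge(\log p)^{3K/2}$. Define*
$$
n_m^*=\begin{cases}
B^{1/3}p_1^{2/3},& m=0\text{ or }m=1,\\
B^{2/3}p_1^{1/3},& m=2\text{ and }\lambda_1^*>0,\\
B,&\text{otherwise.}
\end{cases}
$$
*Then the oracle of order $m$ is attainable at length $n$ if and only if $n/n_m^*\to\infty$.*

**Remark 1.** The oracle's FDP guarantee is unaffected by dependence. Theorem 1 shows that the ability to imitate the oracle is affected, and gives the exact power of $B$ that is lost.

## 3 Lower Bounds with Multivariate Mixture Models

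### 3.1 Two mixtures that agree on pairs of splits

Divide the hypotheses into $\widetilde p=p/B$ blocks of size $B$. Each block is entirely null or entirely alternative. Independently across blocks and splits, a null block has a *hit* with probability $a$, and an alternative block has a hit with probability $b\ge a$.

Given the hits, the $Z_{i,k}$ are independent. The variable $Z_{i,k}$ is uniform on $(0,1)$ if its block has a hit in split $k$, and uniform on $(1,2)$ otherwise. Given labels with $p_1\le p/2$, this law belongs to $\mathcal P(B)$ by Example 2, and its likelihood ratio is monotone.

Let $\mathsf P_{a,b}$ be the law obtained by choosing exactly $\nu$ alternative blocks uniformly at random. Let $\mathsf Q_{\lambda,a,b}$ be the law obtained by making each block alternative independently with probability $\lambda$.

For $a<b$ and $\kappa\in(0,1/2]$, put $\bar a=\lambda_0a+\lambda_1b$ and
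$$
a'=\bar a-\kappa\lambda_1(b-a),\qquad b'=\bar a+\frac{\lambda_0(b-a)}{\kappa},\qquad
\lambda_1'=1-\lambda_0'=\frac{\kappa^2\lambda_1}{\lambda_0+\kappa^2\lambda_1}. \tag{1}
$$
Both two-point mixing distributions have mean $\bar a$ and variance $\lambda_0\lambda_1(b-a)^2$. Hence
$$
\lambda_0'a'^j+\lambda_1'b'^j=\lambda_0a^j+\lambda_1b^j,\qquad j=0,1,2. \tag{2}
$$
This is an instance of the two-coordinate ambiguity of Hall and Zhou (2003). The law $\mathsf Q'=\mathsf Q_{\lambda_1',a',b'}$ has fewer and stronger alternatives, and attributes more of the hits to nulls. A valid procedure must allow for it unless triple hits are frequent enough to exclude it.

### 3.2 Asymptotic properties

**Theorem 2.** *Assume Condition 3, and fix $K\ge3$ and $c>0$. In each case below, there are sequences $a,b$ and a constant $\beta\in(0,\alpha)$ such that the conclusions hold under $\mathsf P=\mathsf P_{a,b}$ for every valid $\widehat{\mathcal R}$.*

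*(a) We have $\mathsf P\{R_1(0)\ge cB\nu^{2/3}\}\to1$, whereas $|\widehat{\mathcal R}|=O_{\mathsf P}(B\nu^{1/3})$. Here $K\ge3$ may also depend on $p$ arbitrarily.*

*(b) If $\lambda_1^*>0$, then $\mathsf P\{R_2(\beta)\ge cB\nu^{1/3}\}\to1$, whereas $|\widehat{\mathcal R}|=O_{\mathsf P}(B)$.*

*(c) If $2\le m\le K$, then $\liminf\mathsf P\{R_m(\beta)\ge cB\}>0$, whereas $\mathsf P(\widehat{\mathcal R}\ne\emptyset)\to0$.*

Consider, for instance, independent hypotheses with three splits and dense signals. The median oracle can make order $p^{1/3}$ discoveries while every valid procedure, of whatever form, makes $O_{\mathsf P}(1)$.

**Remark 2.** The barrier in (a) persists under FDR control. Take $a=0$, $\nu Kb\to\infty$ and $Kb=o(\nu^{-1/3})$. The oracle of order 1 then makes at least $\{1+o_{\mathsf P}(1)\}p_1Kb$ discoveries without error. A procedure with FDR at most $\alpha$ over $\mathcal P(B)$ reaches a fixed fraction of $p_1Kb$ with probability at most $\alpha+o(1)$.

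**Remark 3.** With $K=2$, the oracle of order 1 is not attainable at any length $n=o(p_1)$.

## 4 FDP Control

Our procedure uses only the normalized ranks $\widehat U_{i,k}=p^{-1}\sum_lI(Z_{l,k}\le Z_{i,k})$. Applying the c.d.f. $\lambda_0F_0+\lambda_1F_1$ to every $U_{i,k}$ preserves the ranks almost surely, as well as Conditions 1 and 2. We may therefore assume that
$$\lambda_0F_0(t)+\lambda_1F_1(t)=t,\qquad 0\le t\le1. \tag{3}$$
If $p_1=0$, we set $F_1=F_0$.

At a point $t$, write $d=F_1(t)-F_0(t)$ and $\mu_j(t)=\lambda_0F_0(t)^j+\lambda_1F_1(t)^j$. Then
$$
\sigma:=\mu_2-t^2=\lambda_0\lambda_1d^2,\qquad
\tau:=\mu_3-3t\mu_2+2t^3=\lambda_0\lambda_1(\lambda_0-\lambda_1)d^3\ge0,
$$
and $\Delta:=(\tau^2+4\sigma^3)^{1/2}=\lambda_0\lambda_1d^3$. When $\sigma>0$, it follows that
$$
e(t):=t-F_0(t)=\lambda_1d=\frac{2\sigma^2}{\tau+\Delta},\qquad
\lambda_0=\frac12\Big(1+\frac\tau\Delta\Big). \tag{4}
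$$
These are the classical moment equations for a mixture of two binomials (Blischke, 1962). Hettmansperger and Thomas (2000) proposed reducing repeated measurements to such a mixture.

We use the fact that both formulas in (4) are monotone. The first increases in $\sigma$ and decreases in $\tau\ge0$, and the second does the opposite. One-sided bounds on the moments therefore give conservative answers, even when the mixture is not identifiable.

Choose $\delta\in(0,1)$ and $\eta\in(0,1/12]$, and set
$$L=\frac{1440KB}{\delta\eta^3},\qquad D(t)=\min\{1,(1+2\eta)t+2L/p\}.$$
For $t\in\mathcal T=\{1/p,2/p,\ldots,1\}$, define
$$
\widehat\mu_2(t)=\frac{\#\{i:D(\widehat U_{i,k})\le t,\ k=1,2\}-L}{(1+\eta)p},\qquad
\widehat\mu_3(t)=\frac{\#\{i:\widehat U_{i,k}\le D(t),\ k=1,2,3\}+L}{(1-\eta)p}.
$$
Put $\widehat\sigma=(\widehat\mu_2-t^2)_+$ and $\widehat\tau=(\widehat\mu_3-3t\widehat\mu_2+2t^3)_+$. Substitute these in $\Delta$ and in (4) to obtain $\widehat\Delta$, $\widehat e(t)$ and $\widehat\lambda(t)$. If $\widehat\sigma=0$, set $\widehat e(t)=0$ and $\widehat\lambda(t)=1$. Finally, let
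$$
\widehat\lambda_0=\min_{t\in\mathcal T}\widehat\lambda(t),\qquad
\widehat F_0(t)=\min_{t'\in\mathcal T,\ t'>t}\{t'-\widehat e(t')\}_+\quad(0\le t<1),\qquad \widehat F_0(1)=1.
$$
The function $\widehat F_0$ is a c.d.f. on $[0,1]$.

We next specify the candidate rejection regions. Call $A\subset[0,1]^K$ a *lower set* if $u\in A$ and $0\le u'\le u$ imply $u'\in A$.

- For $m\ge1$, let $\mathcal A_m$ consist of the sets $\{u:u_{(m)}\le t\}$ with $t\in[0,1]$, and put $L_m=L$.
- For $m=0$, let $t_0=0$ and $t_j=D(t_{j-1})$, and let $J$ be the first index with $t_J=1$. The intervals $[0,t_1],(t_1,t_2],\ldots,(t_{J-1},t_J]$ divide the cube into $J^K$ cells. Let $\mathcal A_0$ consist of the lower sets that are unions of cells, and put $L_0=LJ^K$.

For $A\in\mathcal A_m$, with $D$ applied coordinatewise, define
$$
\mathcal R(A)=\{i:D(\widehat U_i)\in A\},\qquad
\widehat V(A)=(1+\eta)\,p\,\widehat\lambda_0\,\widehat F_0^{\otimes K}(A)+L_m .
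$$
The procedure returns a largest list $\widehat{\mathcal R}_m=\mathcal R(A)$ subject to $\widehat V(A)\le\alpha|\mathcal R(A)|$, and the empty list if no $A$ qualifies. The function $\widehat V$ acts as a confidence envelope, as in Genovese and Wasserman (2004) and Meah et al. (2023), where the null distribution is known.

Define
$$
\rho_0=B\{(\log p)^K+\nu^{2/3}\},\quad \rho_1=B(1+\nu^{2/3}),\quad
\rho_2=B\{1+\nu^{1/3}I(\lambda_1>\eta)\},\quad \rho_m=B\ \ (m\ge3).
$$

**Theorem 3.** *Let $K\ge3$, $0<\gamma<\alpha<1/2$ and $\delta\in(0,1)$. There are constants $\eta=\eta(K,\gamma)$ and $C_*=C_*(K,\gamma,\delta)$ with the following property. For every $p\ge2$, $B\ge1$, $m\in\{0,\ldots,K\}$ and $P\in\mathcal P(B)$, with probability at least $1-\delta$:*

*(a) $\mathrm{FDP}(\widehat{\mathcal R}_m)\le\alpha$;*

*(b) if $R_m(\alpha-\gamma)\ge C_*\rho_m$, then $|\widehat{\mathcal R}_m|\ge R_m(\alpha-\gamma)$, and for $m\ge1$ the list $\widehat{\mathcal R}_m$ contains the oracle's list.*

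**Remark 4.** The procedure uses neither $p_1$ nor any separation between $F_0$ and $F_1$. For the median of five splits, the choice in the numerical work of Zheng et al. (2026), the length required in (b) does not depend on $p$ when $B$ is fixed.

## 5 Discussion

Within our model, the requirement of order $p$ discoveries can be relaxed exactly to the lengths in Theorem 1. This bears on the question, raised by Zheng et al. (2026), of how the splits should be aggregated. An order statistic that requires three small $p$-values can be calibrated once the list is long relative to $B$. The minimum can detect signals that appear in a single split, but calibrating it requires, in the worst case, lists much longer than $B^{1/3}p_1^{2/3}$.

The lower bounds apply to any larger model. They concern uniform validity and worst-case alternatives, so they do not contradict Theorem 3 of Zheng et al. (2026). Particular families of alternatives may allow shorter lists.

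Our upper bound drops their convergence and identifiability conditions, but it is more restrictive in other respects. It needs a null majority, stochastic ordering, common marginals across splits up to increasing transformations, and Condition 2 with a known $B$. Its constants are too large for practical use, and we give no efficient algorithm for $m=0$. The sharp dependence on $\gamma$ and $\delta$ remains open.

## Supplementary Material: Technical Details

### S1 Proof of Examples 1–3

If $X$ is a sum of at most $B$ indicators, then $\operatorname{var}(X)\le EX^2\le B\,EX$. Summing over independent blocks proves Examples 1 and 2.

For Example 3, let $i$ and $j$ belong to the same group. Expand the indicator of $A$ in Hermite polynomials, and let $f_l$ be its component of total degree $l$. The covariance of $I(U_i\in A)$ and $I(U_j\in A)$ is $\sum_{l\ge1}\Sigma_{ij}^l\|f_l\|^2$, which is at most $|\Sigma_{ij}|P(U_i\in A)$. Sum over $i$ and $j$. ∎

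### S2 Preliminaries for Theorem 2

Distances between laws below refer to the observed data. The random seed of a procedure is treated as part of the data.

**Lemma 1.** *Assume $Kb\to0$, and fix $\kappa\in(0,1/2]$.*

*(i) The total variation distance between $\mathsf P=\mathsf P_{a,b}$ and $\mathsf Q=\mathsf Q_{\lambda_1,a,b}$ is at most $3Kb$.*

*(ii) Let $a<b$ and $\Gamma=\widetilde pK^3b(\lambda_0a^2+\lambda_1b^2)$. If $\Gamma=O(1)$, then $\mathsf Q'(\mathcal E_p)\to0$ implies $\mathsf P(\mathcal E_p)\to0$ for any events $\mathcal E_p$ determined by the data. If $\Gamma\to0$, the total variation distance between $\mathsf P$ and $\mathsf Q'$ tends to zero.*

*Proof.* (i) Let $W_g$ count the blocks of group $g$ with at least one hit. Such a block has a hit in some split with probability $h_g\le Kb$. Blocks without hits have the same law in both groups. Thus the conditional law of the data given $(W_0,W_1)$ is the same under $\mathsf P$ and $\mathsf Q$.

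Under $\mathsf P$, the $W_g$ are independent binomials. Under $\mathsf Q$, their sum is binomial and is split between the groups by independent thinning. We use the bound $d_{\rm TV}\{\mathrm{Bin}(n,h),\mathrm{Poisson}(nh)\}\le h$ of Barbour and Hall (1984). It puts the two laws of $(W_0,W_1)$ within $2Kb$ and $Kb$, respectively, of independent Poisson variables with means $\widetilde p\lambda_gh_g$.

(ii) From (1),
$$a\le a'\le b\le b'\le b/\kappa,\qquad \kappa^2\lambda_1\le\lambda_1'\le2\kappa^2\lambda_1\le\kappa^2,\qquad \lambda_0'\ge\lambda_0. \tag{5}$$
Take $p$ large enough that $Kb'\le1/2$. Let $H$ be the number of hits in a block, with probability masses $\pi_j$ under $\mathsf Q$ and $\pi_j'$ under $\mathsf Q'$. Given $H$, the block has the same law under both.

Put $s_j=E_{\mathsf Q}\binom Hj=\binom Kj(\lambda_0a^j+\lambda_1b^j)$, and define $s_j'$ likewise. By (2), $s_j=s_j'$ for $j\le2$. With $\omega=Kb's_2$, we have
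$$\max(s_3,s_3')\le\omega\le s_2\le s_1\le s_0,\qquad \pi_j'\ge(1-b')^Ks_j'\ge s_j'/2 .$$

For $j\le2$, the Bonferroni inequalities (Feller, 1968, Section IV.5) give
$$\Big|\pi_j-\sum_{l=j}^2(-1)^{l-j}\binom ljs_l\Big|\le\binom3js_3,$$
and the same bound holds with primes. Hence $|\pi_j-\pi_j'|\le6\omega$ and $(\pi_j-\pi_j')^2/\pi_j'\le72\omega$.

For $j\ge3$, (5) gives $\pi_j\le s_j\le\kappa^{-2}s_j'\le2\kappa^{-2}\pi_j'$. Also $\sum_{j\ge3}\pi_j'\le s_3'\le\omega$. Therefore
$$\chi^2:=\sum_j\frac{(\pi_j-\pi_j')^2}{\pi_j'}\le(216+4\kappa^{-4})\,\omega,\qquad\text{and}\qquad \widetilde p\,\omega\le\Gamma/\kappa .$$
By the Cauchy–Schwarz inequality,
$$\mathsf Q(\mathcal E_p)^2\le(1+\chi^2)^{\widetilde p}\,\mathsf Q'(\mathcal E_p),\qquad d_{\rm TV}(\mathsf Q,\mathsf Q')^2\le(1+\chi^2)^{\widetilde p}-1 .$$
Combining these bounds with (i) proves both claims. ∎

Let $T_j$ be the number of hypotheses whose block has more than $j$ hits.

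**Lemma 2.** *Consider $\mathsf Q_{\lambda,a,b}$ with $\lambda\le1/4$, $0<a\le b<1$ and $\widetilde p\to\infty$. Suppose that, for a constant $\alpha_1>\alpha$ and all large $p$,*
$$\frac{(1-\lambda)a^j}{(1-\lambda)a^j+\lambda b^j}\ge\alpha_1. \tag{6}$$
*Then there is a constant $C$ such that $\mathsf Q_{\lambda,a,b}(|\widehat{\mathcal R}|>CT_j)\to0$ for every valid $\widehat{\mathcal R}$.*

*Proof.* A block with $H\le j$ hits has posterior null odds
$$\frac{1-\lambda}{\lambda}\Big(\frac ab\Big)^H\Big(\frac{1-a}{1-b}\Big)^{K-H}\ge\frac{(1-\lambda)a^j}{\lambda b^j}.$$
Its posterior null probability is thus at least $\alpha_1$. On the event $|\widehat{\mathcal R}|>CT_j$, it follows that
$$E(\mathrm{FDP}\mid\text{data})\ge\alpha_1(1-1/C). \tag{7}$$
Choose $C$ so that the right side exceeds $\alpha$.

With probability tending to one, at most half of the blocks are alternative. Conditioning on the labels and using validity gives $E(\mathrm{FDP}-\alpha)_+\to0$. By Jensen's inequality, $E\{E(\mathrm{FDP}\mid\text{data})-\alpha\}_+\to0$. Together with (7), this proves the claim. ∎

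### S3 Proof of Theorem 2 and Remarks 2–3

*Part (a).* Take $a=0$ and $Kb=2c\nu^{-1/3}$. The number of hypotheses with a hit is $B$ times a $\mathrm{Bin}\{\nu,1-(1-b)^K\}$ variable, so it equals $\{2c+o_{\mathsf P}(1)\}B\nu^{2/3}$. All of these hypotheses have $S_{i,(1)}=0$, and no null hypothesis does. This proves the claim about the oracle.

Take $\kappa=1/4$. By (2) and (5), the left side of (6) for $\mathsf Q'$ and $j=1$ is
$$\lambda_0'a'/\bar a\ge(1-\kappa^2)(1-\kappa)>2/3 .$$
Also $\Gamma=\nu(Kb)^3=O(1)$. Lemmas 1 and 2 give $\mathsf P(|\widehat{\mathcal R}|>CT_1)\to0$, and $E_{\mathsf P}T_1\le p_1(Kb)^2=O(B\nu^{1/3})$. No constant here depends on $K$.

*The oracle list for parts (b) and (c).* Suppose $a\to0$ and $\widetilde pa\to\infty$. Fix $\xi>0$, and choose $z$ with $F_0(z)=(1+2\xi)a$. By Condition 2 and Chebyshev's inequality, with probability tending to one,
$$\mathbb F_{0,k}(1)\le(1+\xi)a<\mathbb F_{0,k}(z),\qquad k=1,\ldots,K.$$
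On this event, the list of order $m$ with $x=(1+\xi)a$ contains every hypothesis with at least $m$ hits. Its number of nulls is at most $V=\#\{i\in\mathcal H_0:Z_{i,(m)}\le z\}$, where
$$EV=\{1+o(1)\}\binom Kmp_0\{(1+2\xi)a\}^m. \tag{8}$$

*Part (b).* Put $\lambda_0^*=1-\lambda_1^*\in[1/2,1)$. Choose $\theta\in(0,1)$ such that
$$\phi:=\frac{\lambda_0^*\theta^2}{\lambda_0^*\theta^2+\lambda_1^*}\in(\lambda_0^*\alpha,\alpha).$$
This is possible because $\phi$ ranges over $(0,\lambda_0^*)$. Next choose $\beta$ and $\xi$ with $(1+2\xi)^2\phi<\beta<\alpha$. Take $b=c^{1/2}\nu^{-1/3}$ and $a=\theta b$.

By Chebyshev's inequality, the number of alternatives with at least two hits is $\{1+o_{\mathsf P}(1)\}\binom K2p_1b^2$, and $V/EV\to1$ in probability. By (8), with probability tending to one the list above has FDP at most $\beta$ and size at least $cB\nu^{1/3}$.

For $\mathsf Q'$ and $j=2$, the left side of (6) is at least
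$$\frac{(1-\kappa^2)a^2}{\lambda_0a^2+\lambda_1b^2}\to(1-\kappa^2)\frac{\phi}{\lambda_0^*},$$
which exceeds $\alpha$ for small $\kappa$. Moreover $\Gamma\le\widetilde pK^3b^3=O(1)$. Lemmas 1 and 2 give $\mathsf P(|\widehat{\mathcal R}|>CT_2)\to0$, and $E_{\mathsf P}T_2\le pK^3b^3=O(B)$.

*Part (c).* Put $\lambda=\min(\lambda_1,1/4)$, $b=\nu^{-1/m}$, $a=(4\lambda)^{1/m}b$ and $\beta=\alpha/2$. Then $\widetilde pa\ge\nu b\to\infty$ and $pa^m\le4B$. By (8) with $\xi=1$, there is a constant $C_0$ such that $\mathsf P(V\le C_0B)\ge1/2$ for large $p$.

The number of alternative blocks with at least $m$ hits is independent of $V$, and converges in law to a Poisson variable with mean $\binom Km$. It exceeds $\max(c,C_0/\beta)$ with probability bounded away from zero. This proves the claim about the oracle.

The data have the same law under $\mathsf Q_{\lambda,a,b}$ and $\mathsf Q_{\lambda_1,a,b}$, since either $\lambda=\lambda_1$ or $a=b$. For the former law and $j=m$, the left side of (6) is at least $3/4$. Lemma 2 and Lemma 1(i) give $\mathsf P(|\widehat{\mathcal R}|>CT_m)\to0$. Finally,
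$$\mathsf P(T_m>0)\le2^K(\widetilde pa^{m+1}+\nu b^{m+1})\le5\cdot2^Kb\to0. \qquad ∎$$

*Proof of Remark 2.* The oracle's count follows as in part (a). By (7) and Markov's inequality, FDR control gives
$$\mathsf Q'(|\widehat{\mathcal R}|>CT_1)\le\frac{\alpha+o(1)}{(1-\kappa^2)(1-\kappa)(1-1/C)} .$$
Since $\Gamma\to0$, the same bound holds under $\mathsf P$, where $T_1=o_{\mathsf P}(p_1Kb)$. Let $p\to\infty$, and then let $\kappa\to0$ and $C\to\infty$. ∎

*Proof of Remark 3.* For $K=2$, (2) gives $\pi_j=\pi_j'$ for all $j$, so no bound on $\Gamma$ is needed. Repeat part (a) with $b\to0$ so slowly that $p_1b/\max(n,B)\to\infty$. The oracle makes at least $\{2+o_{\mathsf P}(1)\}p_1b$ discoveries, and a valid procedure makes $O_{\mathsf P}(p_1b^2)$. ∎

### S4 Preliminaries for Theorem 3

Write $N=N_0+N_1$, $\Lambda(A)=EN(A)$ and $\Lambda_0(A)=EN_0(A)$. Let $\operatorname{vol}$ denote Lebesgue measure, and put $\zeta=\eta^{1/10}$. From now on, constants $C$ depend only on $K$, and constants $C'$ depend only on $K,\eta,\delta$. We assume that $\eta$ is below a small constant depending on $K$.

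By (3), $F_0(t)\le t\le F_1(t)$, and each $\lambda_gF_g$ is 1-Lipschitz. In particular, $F_0$ has a density bounded by 2.

**Lemma 3.** *There is an event $\Omega$ of probability at least $1-\delta$ on which*
$$|N(A)-\Lambda(A)|\le\eta\Lambda(A)+L_m,\qquad |N_0(A)-\Lambda_0(A)|\le\eta\Lambda_0(A)+L_m \tag{9}$$
*for all $m$ and all $A\in\mathcal A_m$. On $\Omega$, with $L$ in place of $L_m$, both bounds also hold for all sets $\{u_k\le t\}$. The first holds for all sets $\{u_1,u_2\le t\}$ and $\{u_1,u_2,u_3\le t\}$ as well.*

*Proof.* Both $N$ and $N_0$ have variance at most $2B$ times their mean. Consider one count and one of the nested families indexed by $t$. The mean is continuous in $t$ and vanishes at zero.

Put $h=\eta/3$. Select $t=1$, together with points at which the mean equals $(L/2)(1+h)^j$, for every $j\ge0$ for which such a point exists. By Chebyshev's inequality, the deviation at each selected point is at most $h\max(\text{mean},L/2)$, except on an event of probability at most
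$$\frac{4B}{h^2L}\Big\{1+\sum_{j\ge0}(1+h)^{-j}\Big\}\le\frac{144B}{\eta^3L}.$$
Below the first selected point, the count and its mean both lie in $[0,L]$. Between selected points, monotonicity puts their ratio in $[(1-h)/(1+h),(1+h)^2]\subset[1-\eta,1+\eta]$. There are $4K+2\le5K$ pairs of a count and a family, so the total failure probability is at most $\delta/2$.

For $\mathcal A_0$, the sum of $\{N(Q)-\Lambda(Q)\}^2/\Lambda(Q)$ over cells $Q$ with $\Lambda(Q)>0$ has mean at most $2BJ^K$. With probability at least $1-\delta/4$, it is at most $8BJ^K/\delta$. In that case the Cauchy–Schwarz inequality gives, for every union of cells $A$,
$$|N(A)-\Lambda(A)|\le\{8BJ^K\Lambda(A)/\delta\}^{1/2}\le\eta\Lambda(A)+LJ^K .$$
The same argument applies to $N_0$. ∎

We work on $\Omega$ in the rest of this section and in Section S5. Applying Lemma 3 to $\{u_k\le U_{i,k}\}$ gives
$$\widehat U_{i,k}\le D(U_{i,k}),\qquad U_{i,k}\le D(\widehat U_{i,k}),\qquad |S_{i,k}-F_0(U_{i,k})|\le\eta F_0(U_{i,k})+2L/p. \tag{10}$$
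We also use the bound $D^2(t):=D(D(t))\le(1+6\eta)t+6L/p$.

**Lemma 4.** *Let $A\in\mathcal A_m$ and $m'=\max(m,1)$.*

*(i) If $G_k\le G_k'$, $k=1,\ldots,K$, are distribution functions of finite measures on $[0,1]$, then $(\bigotimes_kG_k)(A)\le(\bigotimes_kG_k')(A)$.*

*(ii) We have $p\operatorname{vol}(A)\le K\Lambda(A)$.*

*(iii) Let $v\ge0$, and let $G$ be a c.d.f. on $[0,1]$ with $G(t)\le F_0(t)+\zeta t+v$ for all $t$. Then*
$$G^{\otimes K}(A)\le F_0^{\otimes K}(A)+C\zeta\operatorname{vol}(A)+C\zeta^{1-m'}v^{m'} .$$
*For $m\ge1$, the hypothesis on $G$ is needed only at the threshold defining $A$.*

*Proof.* (i) Each one-dimensional section of a lower set is an initial interval. Replace the measures one at a time, using Fubini's theorem.

(ii) Expand $\operatorname{vol}=(\lambda_0F_0+\lambda_1F_1)^{\otimes K}$. The term containing only $F_0$ contributes at most $\lambda_0F_0^{\otimes K}(A)$. The other terms have total weight $1-\lambda_0^K\le K\lambda_1$. By (i), each of their product measures gives $A$ mass at most $F_1^{\otimes K}(A)$.

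(iii) For $m=0$, we may assume $v\le1$. Use (i) to replace $G$ by the sum of $F_0$, $\zeta$ times Lebesgue measure, and an atom of mass $v$ at zero. Expand the product. Terms containing the atom contribute at most $Cv$. Since $F_0(t)\le t$, the remaining terms that contain Lebesgue measure contribute at most $C\zeta\operatorname{vol}(A)$.

For $m\ge1$, let $t$ be the threshold of $A$. Then $G^{\otimes K}(A)=M_m\{G(t)\}$, where $M_m$ is the c.d.f. of the $m$th smallest of $K$ independent uniform variables. It satisfies
$$M_m(x)\ge x^m,\qquad 0\le M_m'(x)\le Cx^{m-1}. \tag{11}$$
The excess over $F_0^{\otimes K}(A)$ is therefore at most $C(\zeta t+v)(2t+v)^{m-1}$. This is at most $C\zeta t^m$ if $v\le\zeta t$, and at most $C\zeta^{1-m}v^m$ otherwise. ∎

Call $t\in\mathcal T$ *informative* if
$$p_1F_1(t)^3\ge L/\eta\qquad\text{and}\qquad \lambda_1\{F_1(t)-F_0(t)\}\ge\zeta^2t .$$

**Lemma 5.** *We have $\widehat F_0\ge F_0$ and $\widehat\lambda_0\ge\lambda_0$. At an informative point, $\widehat e(t)\ge e(t)-\zeta t$ and $\widehat\lambda(t)\le\lambda_0+\zeta$.*

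*Proof.* Lemma 3 and (10) give $\widehat\mu_2\le\mu_2$ and $\widehat\mu_3\ge\mu_3$. Thus $\widehat\sigma\le\sigma$ and $\widehat\tau\ge\tau$. The monotonicity of (4) yields $\widehat e\le e$ and $\widehat\lambda(t)\ge\lambda_0$. These inequalities also hold for the values assigned when $\widehat\sigma=0$. The first claim follows.

Let $t$ be informative. Then $L/p\le\eta\mu_3\le\eta\mu_2\le\eta t$, so
$$D^2\{(1-12\eta)t\}\le t,\qquad D^2(t)\le(1+12\eta)t .$$
By (10), the count in $\widehat\mu_2$ includes every $i$ with $U_{i,1},U_{i,2}\le(1-12\eta)t$. The count in $\widehat\mu_3$ includes only indices with $U_{i,1},U_{i,2},U_{i,3}\le(1+12\eta)t$.

For $t'\in[0,1]$ with $|t'-t|\le12\eta t$, the Lipschitz bounds give
$$|F_0(t')-F_0(t)|\le24\eta t,\qquad |F_1(t')-F_1(t)|\le12\eta t/\lambda_1\le12\zeta^8F_1(t).$$
Since $F_0(t)^j\le t^j\le\mu_j(t)$, we obtain $|\mu_j(t')-\mu_j(t)|\le C\zeta^8\mu_j(t)$. With Lemma 3, this gives
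$$|\widehat\mu_j-\mu_j|\le C\zeta^8\mu_j,\qquad j=2,3.$$

Next, $t\le\zeta^{-2}\lambda_1d$ implies $\mu_j\le t^j+\lambda_1(t+d)^j\le C\zeta^{-2j}\lambda_1d^j$. Thus $\mu_2\le C\zeta^{-4}\sigma$ and $t\mu_2\le\mu_3\le C\zeta^{-6}\Delta$. Consequently,
$$|\widehat\sigma-\sigma|\le C\zeta^4\sigma,\qquad|\widehat\tau-\tau|\le C\zeta^2\Delta,\qquad|\widehat\Delta-\Delta|\le C\zeta^2\Delta .$$
The last bound holds because $\Delta$ is the Euclidean norm of $(\tau,2\sigma^{3/2})$. Since $0\le\tau\le\Delta$, (4) now gives $\widehat e\ge(1-C\zeta^2)e$ and $\widehat\lambda(t)\le\lambda_0+C\zeta^2$. It remains to note that $e\le t$ and $C\zeta\le1$. ∎

**Lemma 6.** *Let $\mathcal R^*$ be a list of order $m$ with FDP at most $\beta\le1/2$. There is $A\in\mathcal A_m$ such that $\mathcal R^*\subset\mathcal R(A)$ and, with $r=|\mathcal R(A)|$,*
$$p\operatorname{vol}(A)\le Cr+CL_m,\qquad \Lambda_0(A)\le(\beta+C\eta)r+CL_m. \tag{12}$$
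*For $m\ge1$, the threshold of $A$ is $t=D^2(t^+)$ for some $t^+$ with $p_1F_1(t^+)^m\le2(r+L)$.*

*Proof.* We construct $A$ together with two sets $A^-,A'\in\mathcal A_m\cup\{\emptyset\}$ such that
$$\{i:U_i\in A^-\}\subset\mathcal R^*\subset\mathcal R(A),\qquad \{i:U_i\in A'\}\subset\mathcal R(A), \tag{13}$$
$$\max\big\{\operatorname{vol}(A)-\operatorname{vol}(A'),\ F_0^{\otimes K}(A)-F_0^{\otimes K}(A^-)\big\}\le C\eta\operatorname{vol}(A)+CL/p. \tag{14}$$
These properties suffice. Indeed, (9) and (13) give
$$\Lambda(A')\le2(r+L_m),\qquad \Lambda_0(A^-)\le(\beta r+L_m)/(1-\eta).$$
Lemma 4(ii) applied to $A'$, together with (14), then gives (12).

*Case $m=0$.* Let $j(i)\in\{1,\ldots,J\}^K$ be the index of the cell containing $U_i$. Let $A$ be the union of the cells whose index is coordinatewise at most $j(i)+2$ for some $i\in\mathcal R^*$. Define $A^-=A'$ in the same way with $j(i)-1$.

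The inclusions (13) follow from the monotonicity of $\mathcal R^*$ and from $D(\widehat U_i)\le D^2(U_i)$.

The $j$th grid interval has length $(2L/p)(1+2\eta)^{j-1}$ for $j<J$, and at most this length for $j=J$. Cells with some index at most 3 have total volume at most $CL/p$. Subtracting 3 from every index maps the other cells of $A$ injectively to cells of $A^-$. Hence
$$\operatorname{vol}(A)\le(1+2\eta)^{3K}\operatorname{vol}(A^-)+CL/p .$$
Since $A^-\subset A$ and $F_0^{\otimes K}$ has density at most $2^K$, (14) follows.

*Case $m\ge1$.* Write $\mathcal R^*=\{i:S_{i,(m)}\le x\}$, and put
$$x^-=\frac{x-2L/p}{1+\eta},\qquad x^+=\frac{x+2L/p}{1-\eta},\qquad t^\pm=\max\{s\in[0,1]:F_0(s)\le x^\pm\}.$$
Let $A^-$, $A'$ and $A$ have thresholds $t^-$, $t^+$ and $t=D^2(t^+)$. If $x^-<0$, take $A^-=\emptyset$ instead. Then (13) follows from (10).

We have $t-t^+\le6\eta t+6L/p$ and $x\le F_0(t^+)\le\min(x^+,t)$. Since $F_0$ is 2-Lipschitz,
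$$F_0(t)-\max(x^-,0)\le C\eta t+CL/p .$$
Now (11) and $F_0(t)\le t$ give (14). Finally, $p_1F_1(t^+)^m\le\Lambda(A')\le2(r+L)$. ∎

### S5 Proof of Theorem 3

*Part (a).* By (10), every $i\in\mathcal R(A)$ has $U_i\in A$. Using (9), Lemma 4(i) and Lemma 5, we obtain, for all $A\in\mathcal A_m$,
$$|\mathcal R(A)\cap\mathcal H_0|\le N_0(A)\le(1+\eta)p\lambda_0F_0^{\otimes K}(A)+L_m\le\widehat V(A).$$
Every list that satisfies the constraint therefore has FDP at most $\alpha$.

*Part (b).* Put $\beta=\alpha-\gamma$, and let $\mathcal R^*$ attain $R_m(\beta)\ge C_*\rho_m$. In particular, $p_1\ge1$. Take $A$ and $r\ge C_*\rho_m$ from Lemma 6. It suffices to show that $\widehat V(A)\le\alpha r$. For $m\ge1$, the claimed inclusion then follows because the candidate lists are nested.

Since $J\le C\eta^{-1}\log p$, we have $L_m\le C'\rho_m$. Put
$$q=\min\big[1,\{L/(\eta p_1)\}^{1/3}\big],\qquad w=\lambda_1q+3/p .$$
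With $m'=\max(m,1)$ and $l=\min(m',3)$,
$$pw^{m'}\le C(p_1q^l+1)\le C'B(\nu^{1-l/3}+1). \tag{15}$$
The right side is at most $C'\rho_m$, except when $m=2$ and $\lambda_1\le\eta$.

*Step 1: the null c.d.f.* If $t\in\mathcal T$ is not informative, then
$$e(t)=\lambda_1d\le\zeta^2t+\lambda_1q. \tag{16}$$
At informative points, Lemma 5 applies. Moving from $t<1$ to the next point of $\mathcal T$, we obtain
$$\widehat F_0(t)\le F_0(t)+\zeta t+w,\qquad 0\le t\le1 .$$
Outside the exceptional case, Lemma 4(iii), (12) and (15) give
$$p\widehat F_0^{\otimes K}(A)\le pF_0^{\otimes K}(A)+C\zeta r+C'\rho_m. \tag{17}$$

Now suppose $m=2$ and $\lambda_1\le\eta$. Let $t=D^2(t^+)$ be the threshold of $A$. By (3),
$$\widehat F_0(t)\le t+1/p\le F_0(t)+\zeta t+v,\qquad v=\lambda_1F_1(t^+)+7L/p .$$
We may replace $v$ by $\min(v,1)$, whose square is at most $2\lambda_1^2F_1(t^+)^2+14L/p$. The last claim of Lemma 6 then gives
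$$p\zeta^{-1}\min(v,1)^2\le4\eta\zeta^{-1}(r+L)+14\zeta^{-1}L\le C\zeta r+C'B .$$
By Lemma 4(iii), (17) holds in this case too.

*Step 2: the null proportion.* We claim that $\widehat\lambda_0\le\lambda_0+\zeta$. This is immediate if $\lambda_1\le\zeta$, and it follows from Lemma 5 if some point is informative.

Suppose neither holds. Dividing (16) by $\lambda_1>\zeta$ and moving to the next point of $\mathcal T$ gives $F_1(t)\le F_0(t)+\zeta t+w/\zeta$ for all $t$. We are outside the exceptional case, since $\zeta>\eta$. Lemma 4(iii), (12), (15) and $p_1\le p_0$ yield
$$\Lambda(A)\le2\Lambda_0(A)+C\zeta r+C'\rho_m .$$
By (9) and (12),
$$r\le N(A)\le(2\beta+C\zeta)r+C'\rho_m .$$
Here $2\beta<1-2\gamma$. The last display is therefore impossible if
$$C\zeta\le\gamma/2,\qquad C'/C_*\le\gamma/2, \tag{18}$$
and the claim follows.

*Step 3: conclusion.* Since $\lambda_0\ge1/2$, Step 2 gives $\widehat\lambda_0\le(1+2\zeta)\lambda_0$. By (17) and (12),
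$$\widehat V(A)\le(1+C\zeta)\Lambda_0(A)+C\zeta r+C'\rho_m\le(\beta+C\zeta)r+C'\rho_m .$$
Choose first $\eta=\eta(K,\gamma)$ and then $C_*=C_*(K,\gamma,\delta)$ so that (18) holds for the largest constants in Steps 2 and 3. Then $\widehat V(A)\le(\beta+\gamma)r=\alpha r$. ∎

### S6 Proof of Theorem 1

Suppose $n/n_m^*\to\infty$. For each integer $j>1/\alpha$, apply Theorem 3 with $\gamma=\delta=1/j$. The assumptions give $\rho_m=O(n_m^*)$. When $m=2$ and $\lambda_1^*=0$, this uses the fact that $\lambda_1\le\eta$ eventually. Hence $C_*\rho_m\le n$ for all sufficiently large $p$.

Let $j=j(p)$ tend to infinity slowly enough that this inequality is preserved. Theorem 3(a) shows that the resulting sequence is valid. Theorem 3(b) gives attainability, because $R_m(\alpha-1/j)\ge R_m(\beta)$ eventually for each $\beta<\alpha$.

Conversely, suppose $n\le cn_m^*$ along a subsequence. For $m\le1$, use Theorem 2(a) and the inequalities $R_0(\beta)\ge R_1(\beta)\ge R_1(0)$. For $m=2$ and $\lambda_1^*>0$, use Theorem 2(b). In the remaining cases, use Theorem 2(c).

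In each case, for every valid procedure,
$$\mathsf P\{R_m(\beta)\ge n,\ |\widehat{\mathcal R}|<R_m(\beta)\}$$
stays bounded away from zero along the subsequence. Since $\mathsf P$ is an average of laws in $\mathcal P(B)$ with exactly $p_1$ alternatives, the oracle is not attainable at length $n$. ∎
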